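\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vot}{\widehat V_{\mathrm{OTROPE}}}
\newcommand{\Vor}{\overline V_{\!N}}

\title{OTROPE by Counting: A Short Proof of Consistency\\ and a Sharp Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Human ratings collected for one large language model (LLM) can be reused to evaluate another if the shift between the models is corrected. The OTROPE estimator of Xiang, Zhang, and Cai makes this correction by optimal transport in a $d$-dimensional embedding space. Their main theorem bounds its error by $O_p(N^{-1/2}+n^{-1/d_0}+N^{-1/d})$, for $n$ labeled responses, $N$ unlabeled responses, and intrinsic dimension $d_0$. We give a short proof in two steps: a deterministic comparison with the \emph{oracle average} of the unobserved target ratings, and a \emph{counting argument} for the mass of a ball containing no labeled point. The proof needs no convergence theorem for empirical measures in Wasserstein distance, no exponential tail bound, and no tail integral. For independent samples it gives the sharp rate $N^{-1/2}+n^{-1/d_0}$ in mean, with explicit constants. A separate short argument allows arbitrary dependence between the two samples, with $N^{-1/d_0}$ in place of $N^{-1/d}$.
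\end{abstract}

\section{Introduction}

Human ratings of LLM responses are expensive, and the available ratings often concern an older model than the one to be evaluated. \citet{xiang2026} address this \emph{off-policy evaluation} problem with OTROPE. The estimator scores the new responses with a proxy judge and adds a weighted average of the judge's errors on the rated responses. The weights minimize a Wasserstein distance between the two embedded samples. Their main result (Theorem~4.3 of their paper) is
\begin{equation}\label{eq:source}
\Vot-V^\ast=O_p\big(N^{-1/2}+n^{-1/d_0}+N^{-1/d}\big),
\end{equation}
and it is accompanied by theorems on consistency and double robustness.

Two choices account for most of the work in the existing proof. \textbf{First, the reweighted sample is compared with the target population.} This calls for the Wasserstein convergence rate of an empirical measure, a substantial theorem and the source of the term $N^{-1/d}$. \textbf{Second, distances to the labeled sample are controlled one radius at a time.} This leads to a covering argument for consistency and to a separate tail integral for the rate.

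We avoid both. We compare the estimator with the average that would be reported if the target sample had been rated. The difference is at most a constant times the average distance from a target point to the labeled sample. We then bound the \emph{mass} of the empty ball around a target point, which symmetry alone controls for every distribution.

Our \textbf{contributions} are three-fold:

\noindent$\bullet$ We derive the consistency and rate theorems of \citet{xiang2026}, under their assumptions, from one deterministic inequality and one count. Their double robustness theorem follows from the same oracle comparison. Only textbook probability is used without proof.\\
$\bullet$ For independent samples we remove $N^{-1/d}$ from \eqref{eq:source} and show that neither remaining term can be improved for this estimator.\\
$\bullet$ The proof covers every $d\ge1$, every $d_0>0$, atoms and ties, every minimizer of the transport problem, and proxies fitted on the data.

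\medskip
\noindent\textbf{Related Work.}
The closest work is \citet{reygner2022}, who show that nearest-neighbor weights minimize the Wasserstein distance, and \citet{kallus2020}, who shows that they minimize the worst-case error over Lipschitz functions. Our Proposition~\ref{prop:oracle} is the easy direction of these results. Comparing with an unobserved sample average is also standard in Kallus's causal setting. Our Lemma~\ref{lem:count} is a form, valid with ties, of the classical law of the mass of a nearest-neighbor ball \citep{wilks1941,biau2015}. We claim neither ingredient as new. Our contribution is the proof of \eqref{eq:source} from these two facts, together with its sharpening. Appendix~\ref{app:related} gives further comparisons.

\section{Preliminaries}

We recall the setting and the estimator of \citet{xiang2026}.

\medskip
\noindent\textbf{Problem Setup.}
A behavior policy and a target policy induce distributions $P$ and $Q$ on the space $\mathcal Z$ of prompt--response pairs. The true rating is a fixed $Q$-integrable function $g^\ast:\mathcal Z\to\R$, and the estimand is $V^\ast=\E_Q[g^\ast]$. We observe an i.i.d.\ sample $z_1,\dots,z_n$ from $P$ with its ratings, and an i.i.d.\ sample $\widetilde z_1,\dots,\widetilde z_N$ from $Q$ without ratings. The two samples are independent, except in Proposition~\ref{prop:dep}. The proxy $\widehat g:\mathcal Z\to\R$ may depend on the data, and its residual is $r=g^\ast-\widehat g$. All maps and selections are taken to be measurable.

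For a fixed embedding $e:\mathcal Z\to\R^d$, write
\[
u_i=e(z_i),\qquad v_j=e(\widetilde z_j),\qquad \mu=e_\#P,\qquad \nu=e_\#Q .
\]
We denote by $B(v,\eta)$ the open Euclidean ball with center $v$ and radius $\eta$, so that $B(v,0)=\varnothing$.

\medskip
\noindent\textbf{OTROPE Estimator.}
Let $\Delta_n$ be the probability simplex. For $w\in\Delta_n$ put $\mu_w=\sum_i w_i\delta_{u_i}$, and put $\nu_N=N^{-1}\sum_j\delta_{v_j}$. The Wasserstein distance $W(\mu_w,\nu_N)$ is the infimum of $\int\|u-v\|\,\mathrm d\gamma(u,v)$ over couplings $\gamma$ of these two measures. Define
\[
\widehat V(w)=\frac1N\sum_{j=1}^N\widehat g(\widetilde z_j)+\sum_{i=1}^n w_i\,r(z_i).
\]
Then $\Vot=\widehat V(w^\ast)$, where $w^\ast$ is any minimizer of $W(\mu_w,\nu_N)$ over $\Delta_n$.

\section{Comparison with an Oracle Evaluator}

Section~\ref{sec:toy} gives an example in which the error can be written down exactly. Section~\ref{sec:approach} sets up the same decomposition in general.

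\subsection{Toy Example}\label{sec:toy}

Fix $0<d_0\le d$. Take a single prompt and responses $(t,s)\in[0,1]\times\{-1,1\}$, with
\[
e(t,s)=(t,0,\dots,0),\qquad g^\ast(t,s)=s+t,\qquad \widehat g(t,s)=s.
\]
Under both policies $s$ is a fair sign. Under $P$ the coordinate $t$ has distribution function $\eta\mapsto\eta^{d_0}$ on $[0,1]$, and under $Q$ it equals $0$. Then $V^\ast=0$ and $W(\mu_w,\nu_N)=\sum_iw_it_i$, so
\begin{equation}\label{eq:toy}
\Vot-V^\ast=\frac1N\sum_{j=1}^N\widetilde s_j+\min_{i\le n}t_i .
\end{equation}
The first term would be present even if every target response were rated. The second is the distance from the target to the closest labeled point. The ambient dimension plays no role.

\subsection{Proposed Approach}\label{sec:approach}

Let $\Vor=N^{-1}\sum_j g^\ast(\widetilde z_j)$ be the \emph{oracle average}. It is an i.i.d.\ average with mean $V^\ast$, however the proxy was trained. Since $\widehat g=g^\ast-r$, every $w\in\Delta_n$ satisfies
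\begin{equation}\label{eq:identity}
\widehat V(w)-\Vor=\sum_{i=1}^n w_i\,r(z_i)-\frac1N\sum_{j=1}^N r(\widetilde z_j).
\end{equation}
The right side involves exactly the two samples that the transport problem aligns. To bound it we use, for $v\in\R^d$,
\[
R_n(v)=\min_{i\le n}\|u_i-v\|,\qquad M_n(v)=\mu\big(B(v,R_n(v))\big).
\]
These are the radius and the mass of the largest open ball around $v$ that contains no labeled point.

\section{Theoretical Results}

We first list what the existing arguments require and then state the results. The three assumptions and the three theorems are numbered as in \citet{xiang2026}.

\subsection{Requirements of Existing Proofs}

The proof of \citet{xiang2026} bounds $W(\mu_{w^\ast},\nu)$. It applies the Wasserstein triangle inequality twice and then invokes the theorem of \citet{fournier2015}, for $d\ge3$, to bound $W(\nu_N,\nu)$. Consistency also uses a finite cover, the Borel--Cantelli lemma, and a coupling built from a partition. The rate uses a second coupling, an exponential bound on $\PP(R_n(v)>\eta)$, and a Gamma integral over $\eta$.

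We know of no other written proof of \eqref{eq:source}. A shorter one can be assembled from the matching literature, by combining the results of \citet{kallus2020} and \citet{reygner2022} with a moment bound for $R_n(v)$. The probabilistic work then lies in that moment bound. \citet[proof of Theorem~3.8]{reygner2022} obtain theirs from an exponential tail estimate and a tail integral split into small and large radii, and they prove consistency by a different argument. Here a single count replaces the tail estimate and the integral, and the same count gives consistency.

\subsection{Consistency and Convergence Rate of OTROPE}

The count requires no assumption on $\mu$.

\begin{lemma}[Mass of an Empty Ball]\label{lem:count}
For every $v\in\R^d$ and all integers $n,k\ge1$,
\[
\E\big[M_n(v)^k\big]\le\binom{n+k}{k}^{-1}\le\Big(\frac kn\Big)^k .
\]
\end{lemma}

The left side is the probability that $k$ additional draws from $\mu$ are all closer to $v$ than every labeled point. Any other $k$ of the $n+k$ points are equally likely to be the closest. Appendix~\ref{app:count} gives the proof.

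\begin{assumption}[Overlap]\label{a:overlap}
The supports of $\mu$ and $\nu$ are compact, and $\supp\nu\subseteq\supp\mu$.
\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{a:lip}
The residual factors as $r=\widetilde r\circ e$, where $\widetilde r$ is $L_r$-Lipschitz on $e(\mathcal Z)$ for a constant $L_r$.
\end{assumption}

If the proxy depends on the data, then $\widetilde r$ may depend on the data too. Only the constant $L_r$ is fixed.

\begin{proposition}[Oracle Comparison]\label{prop:oracle}
Under Assumption~\ref{a:lip}, every realization of the data satisfies
\[
\big|\Vot-\Vor\big|\le\frac{L_r}{N}\sum_{j=1}^N R_n(v_j).
\]
\end{proposition}

The proof, in Appendix~\ref{app:oracle}, compares $w^\ast$ with one feasible weight vector. It does not need to identify $w^\ast$.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{a:overlap} and~\ref{a:lip}, $\Vot\to V^\ast$ in probability as $n,N\to\infty$.
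\end{theorem}

This uses the case $k=1$ of Lemma~\ref{lem:count}; see Appendix~\ref{app:cons}. For a rate, we need to know how small the radius of a ball must be when its mass is small.

\begin{assumption}[Lower Mass Condition]\label{a:mass}
For some constants $c,\eta_0>0$ and $d_0\in(0,d]$, the bound $\mu(B(v,\eta))\ge c\eta^{d_0}$ holds whenever $v\in\supp\nu$ and $0<\eta\le\eta_0$.
\end{assumption}

The version with closed balls is equivalent, since an open ball is an increasing union of closed balls.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Let Assumptions~\ref{a:overlap}--\ref{a:mass} hold, and let $\Var_Q(\widehat g)$ be finite. Then $\sigma^2=\Var_Q(g^\ast)$ is finite. With $D=\max\{\eta_0,\diam(\supp\mu)\}$, for all $n,N\ge1$,
\[
\E\big|\Vot-V^\ast\big|\le\frac{\sigma}{\sqrt N}+\frac{L_rD}{\eta_0}\left(\frac{\lceil1/d_0\rceil}{cn}\right)^{1/d_0}.
\]
In particular $\Vot-V^\ast=O_p(N^{-1/2}+n^{-1/d_0})$, which implies \eqref{eq:source}.
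\end{theorem}

The proof, in Appendix~\ref{app:rate}, substitutes Assumption~\ref{a:mass} into Lemma~\ref{lem:count} and applies Jensen's inequality. One additional draw suffices when $d_0\ge1$.

Both terms are necessary. The example of Section~\ref{sec:toy} satisfies the assumptions with $c=\eta_0=L_r=1$, and the two terms in \eqref{eq:toy} are independent. By the central limit theorem, the first is at least $N^{-1/2}$ with probability at least $1/8$ for large $N$. The second is at least $(2n)^{-1/d_0}$ with probability $(1-\frac1{2n})^n\ge1/2$. For large $N$, the error is therefore at least $N^{-1/2}+(2n)^{-1/d_0}$ with probability at least $1/16$.

Identity~\eqref{eq:identity} also shows that an accurate proxy makes the choice of weights harmless.

\begin{theorem}[Double Robustness]\label{thm:dr}
Let $\widehat g=\widehat g_n$ have finite $Q$-variance given the data, and let $\|\widehat g_n-g^\ast\|_\infty=O_p(\alpha_n)$ with $\alpha_n\to0$. Then every data-dependent $\widehat w\in\Delta_n$ satisfies $\widehat V(\widehat w)-V^\ast=O_p(N^{-1/2}+\alpha_n)$.
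\end{theorem}

Finally, \citet{xiang2026} do not state that the two samples are independent of each other, and their proof does not use this. The next result recovers their theorems under that broader reading as well.

\begin{proposition}[Dependent Samples]\label{prop:dep}
Let each sample be i.i.d., but let the joint law of the two samples be arbitrary. Then Theorems~\ref{thm:cons} and~\ref{thm:dr} still hold. Under the hypotheses of Theorem~\ref{thm:rate},
\[
\Vot-V^\ast=O_p\big(N^{-1/2}+n^{-1/d_0}+N^{-1/d_0}\big).
\]
\end{proposition}

Since $d_0\le d$, this again implies \eqref{eq:source}. The last two results are proved in Appendices~\ref{app:dr} and~\ref{app:dep}.

\section{Conclusion and Limitation}

The guarantees for OTROPE follow from a comparison with the oracle average and a count of subsets. For independent samples, the ambient dimension disappears from the rate. Our analysis keeps two restrictions of the original theory. First, the ratings are noiseless and the residual is a Lipschitz function of the embedding. Second, the rate concerns the unregularized transport problem. Weights whose cost is within $\varepsilon$ of the optimum add at most $L_r\varepsilon$ to the bound in Proposition~\ref{prop:oracle}, by the same proof, but we do not estimate $\varepsilon$ for the Sinkhorn procedure used in practice.

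\appendix
\numberwithin{equation}{section}

\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains all the proofs. None of the results cited in Appendix~\ref{app:related} is used in the proofs.

\section{Related Work}\label{app:related}

\paragraph{Optimal Transport and Matching.}
The link between optimal weights and nearest neighbors appears in \citet[Theorem~3]{kallus2020}, \citet[Proposition~2.2]{reygner2022}, and \citet[Theorem~1]{lang2026}. Identity~\eqref{eq:identity} is the noiseless form of the bias formula for augmented weighting in \citet[Corollary~2]{kallus2020}. \citet{lang2026} also study a proxy-corrected estimator, and prove asymptotic normality under absolute continuity and further regularity conditions.

\paragraph{Rates under Covariate Shift.}
Rates without the term $N^{-1/d}$ are known for matching estimators under other hypotheses. \citet[Theorem~1]{portier2023} obtain $N^{-1/2}+n^{-1/2}+n^{-1/d}$ for bounded densities on a regular support, with the source density bounded below. \citet{viel2026} obtains rates governed by intrinsic dimensions, assuming no ties and a comparison between the source and target masses of balls. Both papers allow noisy labels, which we do not. Their hypotheses do not follow from Assumptions~\ref{a:overlap}--\ref{a:mass}.

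\paragraph{Nearest-Neighbor Distances.}
Moment bounds for $R_n(v)$ under a lower mass condition are standard; see \citet[Lemma~3]{leluc2023}. When $\|u_1-v\|$ has a continuous distribution, $M_n(v)$ has the $\mathrm{Beta}(1,n)$ law \citep{wilks1941,biau2015}, and the first inequality of Lemma~\ref{lem:count} is an equality. Adding exchangeable points and counting is the device behind conformal prediction \citep{vovk2005} and behind the ``Bayes billiards'' evaluation of Beta integrals.

\section{Theoretical Analysis}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
Draw further independent points $u_{n+1},\dots,u_{n+k}$ from $\mu$. For a $k$-element set $S\subseteq\{1,\dots,n+k\}$, let $A_S$ be the event that
\[
\|u_i-v\|<\|u_l-v\|\qquad\text{for all } i\in S,\ l\notin S .
\]
These events are equally likely by symmetry, and they are disjoint because the inequalities are strict. Given $u_1,\dots,u_n$, the event $A_{\{n+1,\dots,n+k\}}$ has probability $M_n(v)^k$. Hence
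\[
\E\big[M_n(v)^k\big]\le\binom{n+k}{k}^{-1}=\prod_{l=1}^k\frac{l}{n+l}\le\Big(\frac kn\Big)^k. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

\begin{proof}
For any coupling $\gamma$ of $\mu_{w^\ast}$ and $\nu_N$, identity~\eqref{eq:identity} reads
\[
\Vot-\Vor=\int\big(\widetilde r(u)-\widetilde r(v)\big)\,\mathrm d\gamma(u,v).
\]
Thus $|\Vot-\Vor|\le L_r\,W(\mu_{w^\ast},\nu_N)$. Moving the mass $1/N$ at each $v_j$ to a closest $u_i$ couples $\nu_N$ with some $\mu_w$, $w\in\Delta_n$, at cost $N^{-1}\sum_jR_n(v_j)$. By the minimality of $w^\ast$, the distance $W(\mu_{w^\ast},\nu_N)$ is at most this cost.
\end{proof}

For independent samples, taking expectations gives
\begin{equation}\label{eq:mean}
\E\big|\Vot-\Vor\big|\le L_r\int\E[R_n(v)]\,\mathrm d\nu(v).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

\begin{proof}
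Fix $v\in\supp\nu$ and $\eta>0$. By Assumption~\ref{a:overlap}, $m=\mu(B(v,\eta))$ is positive and $R_n(v)\le\diam(\supp\mu)$ almost surely. Markov's inequality and Lemma~\ref{lem:count} with $k=1$ give
\[
\PP(R_n(v)\ge\eta)\le\PP(M_n(v)\ge m)\le\frac1{mn}\longrightarrow0 .
\]
By bounded convergence $\E[R_n(v)]\to0$, and by bounded convergence again the right side of \eqref{eq:mean} tends to $0$. Finally, $\Vor\to V^\ast$ in probability by the law of large numbers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Fix $v\in\supp\nu$ and set $T=\eta_0R_n(v)/D$. Almost surely $T\le\min\{\eta_0,R_n(v)\}$, so Assumption~\ref{a:mass} gives $cT^{d_0}\le M_n(v)$. Raise this to an integer power $k\ge1$ and apply Lemma~\ref{lem:count} to obtain
\begin{equation}\label{eq:moment}
\big(\E[R_n(v)^{kd_0}]\big)^{1/(kd_0)}\le\frac{D}{\eta_0}\Big(\frac{k}{cn}\Big)^{1/d_0}.
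\end{equation}
For $k=\lceil1/d_0\rceil$ we have $kd_0\ge1$, so the left side is at least $\E[R_n(v)]$ by Jensen's inequality. Substituting into \eqref{eq:mean} gives the second term of the claimed bound.

By Assumptions~\ref{a:overlap} and~\ref{a:lip}, the residual $r$ is bounded on a set of full $Q$-measure. Hence $g^\ast=\widehat g+r$ has finite variance $\sigma^2$ under $Q$, and $\E|\Vor-V^\ast|\le\sigma/\sqrt N$. This is the first term. Markov's inequality gives the $O_p$ statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

\begin{proof}
By \eqref{eq:identity}, $|\widehat V(\widehat w)-\Vor|\le2\|r\|_\infty=O_p(\alpha_n)$. For some $n$ and some realization of the data, $r$ is bounded and $\widehat g_n$ has finite $Q$-variance. The fixed function $g^\ast=\widehat g_n+r$ therefore has finite $Q$-variance, and so $\Vor-V^\ast=O_p(N^{-1/2})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dep}}\label{app:dep}

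\begin{proof}
Independence between the samples was used only in \eqref{eq:mean}. Theorem~\ref{thm:dr} is thus unaffected, and for the other claims it suffices by Proposition~\ref{prop:oracle} to bound the mean of $\overline R=N^{-1}\sum_jR_n(v_j)$.

Fix $h>0$. Let $\{a_1,\dots,a_K\}$ be a maximal subset of $\supp\nu$ with pairwise distances at least $2h$; it is finite by compactness. Partition $\supp\nu$ into Borel sets $C_l\subseteq B(a_l,2h)$. Since $R_n$ is $1$-Lipschitz, almost surely
\[
\overline R\le2h+\sum_{l=1}^K\nu_N(C_l)\,R_n(a_l).
\]
The count $N\nu_N(C_l)$ is binomial, so $\E[\nu_N(C_l)^2]\le\nu(C_l)^2+\nu(C_l)/N\le(\nu(C_l)+1/N)^2$. Applying the Cauchy--Schwarz inequality to each summand gives
\begin{equation}\label{eq:dep}
\E[\overline R]\le2h+\Big(1+\frac KN\Big)\max_{l\le K}\big(\E[R_n(a_l)^2]\big)^{1/2}.
\end{equation}

For consistency, keep $h$ fixed. Each $R_n(a_l)$ is bounded and tends to $0$ in probability, as shown in Appendix~\ref{app:cons}. The right side of \eqref{eq:dep} therefore tends to $2h$, and $h$ was arbitrary.

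For the rate, take $h=(cN)^{-1/d_0}$. If $h>\eta_0$, then $\overline R\le D\le Dh/\eta_0$, which suffices. Otherwise the disjoint balls $B(a_l,h)$ each have $\mu$-mass at least $1/N$, so $K\le N$. Now \eqref{eq:dep}, Jensen's inequality, and \eqref{eq:moment} with $k=\lceil2/d_0\rceil$ yield
\[
\E[\overline R]\le2(cN)^{-1/d_0}+\frac{2D}{\eta_0}\left(\frac{\lceil2/d_0\rceil}{cn}\right)^{1/d_0}. \qedhere
\]
\end{proof}

\end{document}
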